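\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{P^n_{\vartheta_0}}
\newcommand{\PX}{P^{\boldsymbol X}}
\newcommand{\wto}{\stackrel{D}{\to}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the weak convergence of Bayes estimators\\ under general loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Requadt, Li and Munk for Bayes estimators under locally polynomial loss functions. The triangle inequality bounds the error of the estimator in terms of the posterior risk at the true parameter. The theorem then follows from posterior consistency and the portmanteau theorem, with no estimate of the posterior tails. Four of the original hypotheses turn out to be unnecessary: the local upper bound on the loss, its exponential growth bound, its integrable envelope and the moment condition on the prior. As a by-product, we extend the theorem to regularly varying losses.
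\end{abstract}

\section{Introduction}

A Bayes estimator $\hat\theta_n$ minimizes the posterior risk $R_n(t)=\int\ell(t,\vartheta)\diff\Pi_n(\vartheta)$, where $\ell$ is a loss function and $\Pi_n$ is the posterior distribution given $n$ observations. In a regular parametric model, the Bernstein--von Mises (BvM) theorem says that $\Pi_n$ is nearly Gaussian on the scale $n^{-1/2}$ around the true parameter $\vartheta_0$. One therefore expects $n^{1/2}(\hat\theta_n-\vartheta_0)$ to converge weakly to the minimizer of a Gaussian risk. For losses that depend only on $t-\vartheta$ this is classical, see \citet{LeCam53}, \citet{BY69}, \citet{IH81} and \citet[Theorem~10.8]{vdV}. \citet{BM98} allow losses that are merely bounded above and below by functions of $t-\vartheta$.

Losses induced by Wasserstein distances or Bregman divergences are in general not of this kind. To cover them, \citet[Theorem~2]{RLM} proved a limit theorem for losses that are comparable to $\norm{t-\vartheta}^p$ only near $\vartheta_0$. Under growth and integrability conditions, it states that if the rescaled posterior risk converges weakly on compact sets, then a consistent Bayes estimator, once rescaled, converges weakly to the minimizer of the limiting risk.

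The difficulty is to prevent the rescaled estimator from escaping to infinity, since convergence on compact sets does not by itself exclude this. In the only proof known to us, \citet{RLM} first derive a global bound on the rescaled loss. They insert it into a posterior tail estimate, their Proposition~7, whose proof is omitted as being similar to that of \citet[Theorem~10.8]{vdV}. They then split the risk at a diverging radius, compare the two local bounds on the loss outside a larger radius, and finish with the argmin continuous mapping theorem. Tail estimates play the same role in \citet[Lemma~1]{Ogihara} and \citet[Proposition~3]{Birge}.

We show that no tail estimate is needed. If $\ell(t,\vartheta)\ge c\norm{t-\vartheta}^p$ on a ball $B$ that contains $\vartheta_0$ and $\hat\theta_n$, then the triangle inequality gives
\begin{equation}\label{e:idea}
c\,\Pi_n(B)\,\bigl(\norm{\hat\theta_n-\vartheta_0}/2\bigr)^p\;\le\; R_n(\hat\theta_n)+R_n(\vartheta_0)\;\le\;2R_n(\vartheta_0).
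\end{equation}
A distant minimizer thus forces a large risk at the single point $\vartheta_0$, and this is excluded by convergence on compact sets.

The inequality behind \eqref{e:idea} is well known. It underlies Le Cam's two-point method, and in integrated form it shows that sets of Fr\'echet means are bounded, see e.g.\ \citet[Lemma~2.7]{EJ}. We combine it with the portmanteau argument used to prove the argmax theorem \citep[Theorem~3.2.2]{vdVW}. Our observation is that a local form of the inequality replaces the entire tightness analysis. The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We prove the theorem of \citet{RLM} in less than a page, including the argmin step, and without four of its hypotheses (Theorem~\ref{t:main}). The BvM conditions enter only through posterior consistency, for which we also give a direct proof.
\item As a complement, we verify the convergence of the posterior risk without any exponential growth condition, and for regularly varying losses (Theorem~\ref{t:rv}). The latter extension was suggested by \citet[Section~3]{RLM}.
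\end{enumerate}

\emph{Organization of the paper.} Section~\ref{s:frame} fixes the setting and states two lemmas. Section~\ref{s:main} contains the main theorem and compares it with the original statement. Regularly varying losses are treated in Section~\ref{s:rv}, followed by examples in Section~\ref{s:ex} and a discussion in Section~\ref{s:disc}. The whole proof of the main theorem is in Supplement~\ref{a:main}. Supplement~\ref{a:tech} contains the direct proof of posterior consistency and the proof of Theorem~\ref{t:rv}.

\emph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm, $B_\varepsilon=\{\vartheta\in\Theta:\norm{\vartheta-\vartheta_0}\le\varepsilon\}$ and $\norm{P-Q}_{\TV}=\sup_A\abs{P(A)-Q(A)}$. The space $\ell^\infty(K)$ of bounded real functions on $K$ carries the supremum norm. The symbol $\lesssim$ hides a constant that does not depend on $n$, and $\inf\emptyset=\infty$.

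\section{Framework and preparatory results}\label{s:frame}

We work in the setting of \citet{RLM}. Let $\{P_\vartheta:\vartheta\in\Theta\}$, $\Theta\subseteq\R^d$, have densities $p_\vartheta$ with respect to a $\sigma$-finite measure $\mu$, and consider the Bayes model
\[
X_1,\dots,X_n\mid\theta=\vartheta\stackrel{\text{i.i.d.}}{\sim}P_\vartheta,\qquad \theta\sim\Pi.
\]
Let $\PX$ be the marginal law of $\boldsymbol X=(X_1,\dots,X_n)$ and $\Pi_n$ the conditional law of $\theta$ given $\boldsymbol X$. The true parameter $\vartheta_0$ is an interior point of $\Theta$, and $\Pn\ll\PX$ is assumed throughout. Convergence in probability and weak convergence, written $\wto$, refer to $\Pn$.

Recall the portmanteau theorem \citep[Theorem~1.3.4]{vdVW}: in a metric space, $W_n\wto W$ if and only if $\limsup_n\Pn(W_n\in C)\le\Prob(W\in C)$ for every closed set $C$. As usual, outer probabilities are understood if $W_n$ is not measurable.

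\subsection{Bernstein--von Mises theorem and posterior consistency}

The \emph{BvM conditions} are the following.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} There is a score function $s$ with $\norm{p_{\vartheta_0+u}^{1/2}-p_{\vartheta_0}^{1/2}-\frac12\langle u,s\rangle p_{\vartheta_0}^{1/2}}_{L^2(\mu)}=o(\norm u)$ as $u\to0$, and the Fisher information $I_{\vartheta_0}=\int ss^\intercal\diff P_{\vartheta_0}$ is nonsingular.
\item\label{B2} For each $\varepsilon>0$ there are tests $\phi_n$ with $\E_{\Pn}[\phi_n]\to0$ and $\sup_{\norm{\vartheta-\vartheta_0}\ge\varepsilon}\E_{P^n_\vartheta}[1-\phi_n]\to0$.
\item\label{B3} The prior has a Lebesgue density $\pi$ that is continuous and positive near $\vartheta_0$.
\end{enumerate}
Under \ref{B1} the score is centered and square integrable \citep[Theorem~7.2]{vdV}, so that $\Delta_n:=I_{\vartheta_0}^{-1}n^{-1/2}\sum_{i=1}^n s(X_i)\wto Y\sim\mathcal N_d(0,I_{\vartheta_0}^{-1})$. Let $Q_n$ denote the posterior law of $n^{1/2}(\theta-\vartheta_0)$.

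\begin{theorem}[BvM theorem; {\citealp[Theorem~10.1]{vdV}}]\label{t:bvm}
Under the BvM conditions, $\norm{Q_n-\mathcal N_d(\Delta_n,I_{\vartheta_0}^{-1})}_{\TV}\to0$ in probability.
\end{theorem}

For the main theorem we need only a much weaker classical fact.

\begin{lemma}[Posterior consistency]\label{l:cons}
Under the BvM conditions, $\Pi_n(B_\varepsilon)\to1$ in probability for every $\varepsilon>0$.
\end{lemma}

\subsection{Bayes estimator and a bound on its error}

A \emph{loss function} is a measurable map $\ell:\Theta\times\Theta\to[0,\infty)$ that vanishes exactly on the diagonal. Its \emph{posterior risk} is
\[
R_n(t)=\int_\Theta\ell(t,\vartheta)\diff\Pi_n(\vartheta),\qquad t\in\Theta.
\]
A \emph{Bayes estimator} $\hat\theta_n$ is a measurable function of $\boldsymbol X$ that minimizes $R_n$ over $\Theta$ outside a $\PX$-null set. This set is also $\Pn$-null, and we disregard it. We assume that a Bayes estimator exists, and call it \emph{consistent} if $\hat\theta_n\to\vartheta_0$ in probability.

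\begin{lemma}[Error bound]\label{l:two}
Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\ell(t,\vartheta)\ge g(\norm{t-\vartheta})$ for all $t,\vartheta\in B_\varepsilon$. On the event $E_n=\{\hat\theta_n\in B_\varepsilon,\ \Pi_n(B_\varepsilon)\ge1/2\}$,
\[
g\bigl(\norm{\hat\theta_n-\vartheta_0}/2\bigr)\le 4R_n(\vartheta_0).
\]
\end{lemma}

\section{Weak convergence under a local polynomial lower bound}\label{s:main}

We now state the main theorem, keeping only those hypotheses on the loss that the proof uses.

\begin{theorem}[Weak convergence]\label{t:main}
Let the BvM conditions hold, and suppose that for some $p>0$:
\begin{enumerate}[label=(\roman*)]
\item\label{i:low} There are $\varepsilon,c>0$ such that $\ell(t,\vartheta)\ge c\norm{t-\vartheta}^p$ for all $t,\vartheta\in B_\varepsilon$.
\item\label{i:risk} The rescaled risk $Z_n(t):=n^{p/2}R_n(\vartheta_0+n^{-1/2}t)$ satisfies $Z_n\wto Z$ in $\ell^\infty(K)$ for every compact $K\subset\R^d$. Here $Z$ is a real-valued process on $\R^d$ that almost surely is continuous and has a unique minimizer, the random vector $G$.
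\end{enumerate}
Then every consistent Bayes estimator satisfies $n^{1/2}(\hat\theta_n-\vartheta_0)\wto G$.
\end{theorem}

Since $\vartheta_0$ is an interior point, $Z_n$ is defined on any given compact set for all large $n$. The substitution $\vartheta=\vartheta_0+n^{-1/2}h$ gives
\[
Z_n(t)=\int n^{p/2}\,\ell\bigl(\vartheta_0+n^{-1/2}t,\ \vartheta_0+n^{-1/2}h\bigr)\diff Q_n(h),
\]
which is the process in \citet[Theorem~2]{RLM}. Condition (iii) of that theorem is our condition~\ref{i:risk} with a limit of the form
\begin{equation}\label{e:Z}
Z(t)=\int_{\R^d}\ell_0(t,h)\diff\mathcal N_d(Y,I_{\vartheta_0}^{-1})(h),\qquad Y\sim\mathcal N_d(0,I_{\vartheta_0}^{-1}),
\end{equation}
for a loss function $\ell_0$. The BvM conditions, the lower bound~\ref{i:low} and the consistency of $\hat\theta_n$ are assumed there as well, and the conclusion is the same. That theorem requires in addition:
\begin{enumerate}[label=(\alph*)]
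\item\label{x:up} the upper bound $\ell(t,\vartheta)\le c'\norm{t-\vartheta}^p$ for $t,\vartheta\in B_\varepsilon$;
\item\label{x:mom} the moment condition $\int\norm\vartheta^p\diff\Pi(\vartheta)<\infty$;
\item\label{x:env} the envelope condition $\int\sup_{t\in B_\delta}\ell(t,\vartheta)\diff\Pi(\vartheta)<\infty$ for some $\delta>0$;
\item\label{x:gr} a bound $\ell(t,\vartheta)\le a\exp(b\norm t^\gamma+b\norm\vartheta^\gamma)$ for $t\in B_\delta$ and $\vartheta\in\Theta$, with $0<\gamma<2$.
\end{enumerate}
Theorem~\ref{t:main} therefore contains the original theorem, and shows that \ref{x:up}--\ref{x:gr} can be deleted from it.

\section{Convergence of the posterior risk under regularly varying losses}\label{s:rv}

Convergence of the posterior risk is a hypothesis of both Theorem~\ref{t:main} and the original theorem. The sufficient conditions for it in \citet[Proposition~3]{RLM} again include \ref{x:gr}. We show that \ref{x:gr} is not needed at this stage either, and that the power $r^p$ may carry a slowly varying factor. Nothing in this section is used in the proof of Theorem~\ref{t:main}.

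Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish exactly at $0$. Assume that, for some $p>0$,
\begin{equation}\label{e:rv}
\lim_{r\downarrow0}w(\lambda r)/w(r)=\lambda^p\qquad\text{for all }\lambda>0.
\end{equation}
In particular, $w(r)\to0$ as $r\downarrow0$. The locally polynomial case is $w(r)=r^p$.

\begin{theorem}\label{t:rv}
Let the BvM conditions hold, and suppose that for some $\varepsilon,c_1,c_2>0$ and some function $\ell_0$ on $\R^d\times\R^d$:
\begin{enumerate}[label=(\roman*)]
\item\label{r:two} $c_1w(\norm{t-\vartheta})\le\ell(t,\vartheta)\le c_2w(\norm{t-\vartheta})$ for all $t,\vartheta\in B_\varepsilon$.
\item\label{r:env} There is a $\Pi$-integrable $L$ with $\ell(t,\vartheta)\le L(\vartheta)$ for all $t\in B_\varepsilon$ and $\vartheta\in\Theta$.
\item\label{r:lim} For each $h\in\R^d$, we have $\ell(\vartheta_0+rt,\vartheta_0+rh)/w(r)\to\ell_0(t,h)$ as $r\downarrow0$, uniformly for $t$ in compact sets.
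\end{enumerate}
Then $Z_n^w(t):=R_n(\vartheta_0+n^{-1/2}t)/w(n^{-1/2})$ converges weakly to the process $Z$ of \eqref{e:Z} in $\ell^\infty(K)$ for every compact $K$. If $Z$ almost surely is continuous and has a unique minimizer $G$, then every consistent Bayes estimator satisfies $n^{1/2}(\hat\theta_n-\vartheta_0)\wto G$.
\end{theorem}

\section{Examples}\label{s:ex}

The following cases lie outside the original theorem. In each of them the loss has a uniformly well-separated minimum in the sense of \citet[Assumption~2]{RLM}: for each $M>0$ there are $\delta,\eta>0$ such that $\ell(t,\vartheta)\ge\eta$ whenever $t\notin B_M$ and $\vartheta\in B_\delta$. Consistency then follows as in the proof of their Proposition~2. Indeed, $\hat\theta_n\notin B_M$ implies
\[
\eta\,\Pi_n(B_\delta)\le R_n(\hat\theta_n)\le R_n(\vartheta_0)=w(n^{-1/2})Z_n^w(0).
\]
In probability, the left side tends to $\eta$ by Lemma~\ref{l:cons}, and the right side tends to $0$ by the first part of Theorem~\ref{t:rv}.

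\begin{example}[Normal location model]
Let $P_\vartheta=\mathcal N_1(\vartheta,1)$, $\vartheta\in\R$, with a prior satisfying \ref{B3}. The squared Hellinger loss $1-e^{-(t-\vartheta)^2/8}$ is bounded, so it satisfies Theorem~\ref{t:rv}\,\ref{r:env} for every prior. This includes the Cauchy prior, which violates \ref{x:mom}. The $\chi^2$-divergence loss $e^{(t-\vartheta)^2}-1$ violates \ref{x:gr}, but satisfies Theorem~\ref{t:rv}\,\ref{r:env} if $\int e^{2\vartheta^2}\diff\Pi(\vartheta)<\infty$. Both losses are strictly increasing in $\abs{t-\vartheta}$, which gives the separation. In both cases $w(r)=r^2$ and $\ell_0$ is a positive multiple of $(t-h)^2$. Hence $G=Y$ and $n^{1/2}(\hat\theta_n-\vartheta_0)\wto\mathcal N_1(0,1)$.
\end{example}

\begin{example}[A logarithmic factor]
\citet[Section~3]{RLM} point out that their theorem does not apply to $\ell(t,\vartheta)=\abs{t-\vartheta}\log(1/\abs{t-\vartheta})$ on $\Theta=[0,1)$. Consider any model and prior on $\Theta$ that satisfy the BvM conditions. Let $w(r)=r\log(1/r)$ for $0<r\le1/e$ and $w(r)=1/e$ for $r>1/e$. The loss is bounded and equals $w(\abs{t-\vartheta})$ near $\vartheta_0$. With $u=\abs{t-h}$ and small $r$,
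\[
\frac{\ell(\vartheta_0+rt,\vartheta_0+rh)}{w(r)}=u-\frac{u\log u}{\log(1/r)}\longrightarrow u,
\]
uniformly for bounded $u$. If $\delta<\min(M,\vartheta_0,1-\vartheta_0)$, $t\notin B_M$ and $\vartheta\in B_\delta$, then $\abs{t-\vartheta}$ stays in a compact subset of $(0,1)$, which gives the separation. The limiting risk is continuous and is minimized only at the median $Y$ of $\mathcal N_1(Y,I_{\vartheta_0}^{-1})$. Hence $n^{1/2}(\hat\theta_n-\vartheta_0)\wto\mathcal N_1(0,I_{\vartheta_0}^{-1})$.
\end{example}

\section{Discussion}\label{s:disc}

Limit theorems for minimizers usually require two separate arguments, one for the convergence of the criterion and one for the tightness of the minimizers. For consistent Bayes estimators under a local lower bound on the loss, Lemma~\ref{l:two} makes the second a consequence of the first. Posterior tail estimates still matter when convergence of the risk has to be verified, as in Theorem~\ref{t:rv}, but they play no part in passing from the risk to the estimator.

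Apart from Lemma~\ref{l:cons}, the proof of Theorem~\ref{t:main} does not use independence, correct specification of the model, the form \eqref{e:Z} of the limit, or the particular rate $n^{1/2}$. In a misspecified or non-regular model with $\Theta\subseteq\R^d$, the same argument thus applies once the posterior and the estimator are consistent at an interior point and the rescaled risk converges as in \ref{i:risk}.

\clearpage
\appendix

\section{Proof of the main theorem}\label{a:main}

\subsection{Proofs for Section~\ref{s:frame}}

\begin{proof}[Proof of Lemma~\ref{l:cons}]
We have $\Pi_n(B_\varepsilon)=Q_n(\norm h\le\varepsilon n^{1/2})$. This tends to $1$ in probability by Theorem~\ref{t:bvm}, since $\Delta_n$ is bounded in probability. (Supplement~\ref{a:direct} gives a proof without Theorem~\ref{t:bvm}.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:two}]
Every $\vartheta$ is at distance at least $\norm{\hat\theta_n-\vartheta_0}/2$ from one of the points $\hat\theta_n$ and $\vartheta_0$. On $E_n$ both points lie in $B_\varepsilon$, so
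\[
g\bigl(\norm{\hat\theta_n-\vartheta_0}/2\bigr)\,\mathbb I(\vartheta\in B_\varepsilon)\le\ell(\hat\theta_n,\vartheta)+\ell(\vartheta_0,\vartheta),\qquad\vartheta\in\Theta.
\]
Integrate with respect to $\Pi_n$, and use $\Pi_n(B_\varepsilon)\ge1/2$ and $R_n(\hat\theta_n)\le R_n(\vartheta_0)$.
\end{proof}

\subsection{Proof for Section~\ref{s:main}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $T_n=n^{1/2}(\hat\theta_n-\vartheta_0)$, which minimizes $Z_n$. By Lemma~\ref{l:cons} and the consistency of $\hat\theta_n$, we have $\Pn(E_n)\to1$. Lemma~\ref{l:two} with $g(r)=cr^p$, multiplied by $n^{p/2}$, gives
\begin{equation}\label{e:key}
c\,(\norm{T_n}/2)^p\le4Z_n(0)\qquad\text{on }E_n.
\end{equation}

Fix a closed set $F\subseteq\R^d$ and $M>0$. Let $K=\{t\in\R^d:\norm t\le M\}$ and
\[
C_1=\Bigl\{z\in\ell^\infty(K):\inf_{F\cap K}z=\inf_Kz\Bigr\},\qquad
C_2=\bigl\{z\in\ell^\infty(K):4z(0)\ge c\,(M/2)^p\bigr\}.
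\]
Both sets are closed, because evaluations and infima over nonempty sets are continuous in the supremum norm.

Suppose that $E_n$ occurs and $T_n\in F$. If $T_n\in K$, then $Z_n\in C_1$, since $T_n$ is a minimizer. If $T_n\notin K$, then $Z_n\in C_2$ by \eqref{e:key}. Hence condition~\ref{i:risk} and the portmanteau theorem yield
\[
\limsup_{n\to\infty}\Pn(T_n\in F)\le\Prob(Z\in C_1\cup C_2).
\]
If $Z\in C_1$ and $G\in K$, then the continuous function $Z$ attains its global minimum on the compact set $F\cap K$, so $G\in F$ by uniqueness. Therefore
\[
\limsup_{n\to\infty}\Pn(T_n\in F)\le\Prob(G\in F)+\Prob(\norm G>M)+\Prob\bigl(4Z(0)\ge c\,(M/2)^p\bigr).
\]
The last two terms vanish as $M\to\infty$. As $F$ was an arbitrary closed set, $T_n\wto G$.
\end{proof}

\section{Technical complements}\label{a:tech}

The arguments in this supplement follow the classical testing method, as in \citet[proofs of Theorems~10.1 and~10.8]{vdV} and \citet[proof of Theorem~2]{Birge}. The BvM conditions are assumed throughout. By the definition of the posterior, for measurable $\psi,f\ge0$,
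\begin{equation}\label{e:bayes}
\E_{\PX}\Bigl[\psi(\boldsymbol X)\int f\diff\Pi_n\Bigr]=\int f(\vartheta)\,\E_{P^n_\vartheta}[\psi]\diff\Pi(\vartheta).
\end{equation}

\begin{lemma}\label{l:transfer}
If statistics $V_n\ge0$ satisfy $\E_{\PX}[V_n]=o(n^{-d/2})$, then $V_n\to0$ in $\Pn$-probability.
\end{lemma}

\begin{proof}
Fix $a,\eta>0$ and let $U_n=B_{an^{-1/2}}$. The standard Hellinger bound for product measures and \ref{B1} give, for large $n$ and all $\vartheta\in U_n$,
\[
\norm{P^n_\vartheta-\Pn}_{\TV}\le n^{1/2}\norm{p_\vartheta^{1/2}-p_{\vartheta_0}^{1/2}}_{L^2(\mu)}\le Ca,
\]
where $C$ does not depend on $a$. Averaging over $U_n$ with respect to the prior, we obtain
\[
\Pn(V_n>\eta)\le Ca+\PX(V_n>\eta)/\Pi(U_n).
\]
By \ref{B3}, $n^{-d/2}\lesssim\Pi(U_n)$, so the last term tends to $0$ by Markov's inequality. Now let $a\downarrow0$.
\end{proof}

\subsection{Direct proof of Lemma~\ref{l:cons}}\label{a:direct}

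By \ref{B2}, there is an $m$ such that $\phi_m$ has mean at most $1/4$ under $\vartheta_0$ and at least $3/4$ under every $\vartheta\notin B_\varepsilon$. Apply $\phi_m$ to $k=\lfloor n/m\rfloor$ disjoint blocks of the sample, and let $A_n$ be the event that the average of the results is at most $1/2$. Hoeffding's inequality gives $\Pn(A_n^c)\le e^{-k/8}$, and $P^n_\vartheta(A_n)\le e^{-k/8}$ for $\vartheta\notin B_\varepsilon$. By \eqref{e:bayes}, the statistic $V_n=\mathbb I(A_n)\,\Pi_n(\Theta\setminus B_\varepsilon)$ has $\PX$-mean at most $e^{-k/8}$. So $V_n\to0$ in probability by Lemma~\ref{l:transfer}, and the claim follows because $\Pn(A_n)\to1$.\qed

\subsection{Proof for Section~\ref{s:rv}}

Besides Theorem~\ref{t:bvm}, we use two published results. First, by \citet[Lemma~10.3]{vdV}, for every $M_n\to\infty$ there are tests $\phi_n$ and $\kappa>0$ such that $\E_{\Pn}[\phi_n]\to0$ and, for large $n$,
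\begin{equation}\label{e:tests}
\E_{P^n_\vartheta}[1-\phi_n]\le e^{-\kappa n\min(\norm{\vartheta-\vartheta_0}^2,1)}\qquad\text{whenever }\norm{\vartheta-\vartheta_0}\ge M_nn^{-1/2}.
\end{equation}
Second, if maps $\Psi_n,\Psi$ from $\R^d$ to a metric space satisfy $\Psi_n(y_n)\to\Psi(y)$ whenever $y_n\to y$, then $\Delta_n\wto Y$ implies $\Psi_n(\Delta_n)\wto\Psi(Y)$ \citep[Theorem~1.11.1]{vdVW}. We apply this as in the proof of \citet[Lemma~1]{RLM}.

\begin{proof}[Proof of Theorem~\ref{t:rv}]
Put $q=p+1$. Shrink $\varepsilon$ so that $\varepsilon\le1$, the closed Euclidean $\varepsilon$-ball around $\vartheta_0$ lies in $\Theta$, $\pi$ is bounded on it, and $w(2r)\le2^qw(r)$ for $r\le\varepsilon$. Iterating the last inequality and using monotonicity gives
\[
w(\lambda r)\le(1+2\lambda)^qw(r)\qquad\text{for }r>0,\ \lambda\ge0,\ \lambda r\le2\varepsilon.
\]
Taking $r=n^{-1/2}$ and $\lambda r=\varepsilon$ shows that $1/w(n^{-1/2})\lesssim n^{q/2}$. Fix a compact set $K$, and let $\ell_n(t,h)=\ell(\vartheta_0+n^{-1/2}t,\vartheta_0+n^{-1/2}h)/w(n^{-1/2})$, so that $Z_n^w(t)=\int\ell_n(t,h)\diff Q_n(h)$. By \ref{r:two} and \ref{r:env}, for large $n$ and uniformly in $t\in K$ and $h\in n^{1/2}(\Theta-\vartheta_0)$,
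\begin{equation}\label{e:dom}
\ell_n(t,h)\lesssim g_n(h):=\begin{cases}(1+\norm h)^q,&\norm h\le\varepsilon n^{1/2},\\ n^{q/2}L(\vartheta_0+n^{-1/2}h),&\text{otherwise.}\end{cases}
\end{equation}

By Theorem~\ref{t:bvm}, we can choose $M_n\to\infty$ so slowly that $M_n\le\varepsilon n^{1/2}$ and
\[
D_n:=(1+M_n)^q\,\norm{Q_n-\mathcal N_d(\Delta_n,I_{\vartheta_0}^{-1})}_{\TV}\to0
\]
in probability. Let $J_n=\int_{\norm h\ge M_n}g_n\diff Q_n$. By \eqref{e:bayes} and \eqref{e:tests},
\[
\E_{\PX}[(1-\phi_n)J_n]\lesssim n^{-d/2}\int_{\norm h\ge M_n}(1+\norm h)^qe^{-\kappa\norm h^2}\diff h+n^{q/2}e^{-\kappa\varepsilon^2n}\int L\diff\Pi=o(n^{-d/2}).
\]
Since $\phi_n\to0$ in probability, Lemma~\ref{l:transfer} shows that $J_n\to0$ in probability.

Let $f_y$ be the density of $\mathcal N_d(y,I_{\vartheta_0}^{-1})$, and define $\Psi_n,\Psi:\R^d\to\ell^\infty(K)$ by
\[
\Psi_n(y)(t)=\int_{\norm h<M_n}\ell_n(t,h)f_y(h)\diff h,\qquad\Psi(y)(t)=\int_{\R^d}\ell_0(t,h)f_y(h)\diff h.
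\]
By \ref{r:lim} and \eqref{e:dom}, $\ell_0$ is measurable and $0\le\ell_0(t,h)\lesssim(1+\norm h)^q$ for $t\in K$, so $\Psi$ is well defined. Moreover, \eqref{e:dom} gives
\[
\sup_{t\in K}\abs{Z_n^w(t)-\Psi_n(\Delta_n)(t)}\lesssim J_n+D_n\to0
\]
in probability. For any $y_n\to y$ and any $t_n\in K$, condition \ref{r:lim} and dominated convergence yield $\Psi_n(y_n)(t_n)-\Psi(y)(t_n)\to0$. This means that $\Psi_n(y_n)\to\Psi(y)$ in $\ell^\infty(K)$. Hence $\Psi_n(\Delta_n)\wto\Psi(Y)=Z$, and $Z_n^w\wto Z$ by Slutsky's lemma.

For the last assertion, fix $M>0$ and apply Lemma~\ref{l:two} with $g=c_1w$. If $E_n$ occurs and $n^{1/2}\norm{\hat\theta_n-\vartheta_0}>M$, then by \eqref{e:rv}, for large $n$,
\[
4Z_n^w(0)\ge c_1\,\frac{w(n^{-1/2}M/2)}{w(n^{-1/2})}\ge\frac{c_1}{2}\,(M/2)^p.
\]
This is the only consequence of \eqref{e:key} used in the proof of Theorem~\ref{t:main}. That proof therefore applies to $Z_n^w$, with $c=c_1/2$.
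\end{proof}

\end{document}
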